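# Orthogonal splitting of $\ell_1^{2n}$ into copies of $\ell_p^n$ and $\ell_r^n$, $1\le p,r<2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1\le p,r\le 2$. We prove that $\ell_1^{2n}$ splits into two orthogonal subspaces isomorphic to $\ell_p^n$ and $\ell_r^n$, uniformly in $n$, if and only if either $p,r<2$ or $p=r=2$. The case $p=r=2$ is Kashin's theorem.

## 1 Introduction

In 1977 B. S. Kashin [K] showed that $\ell_1^{2n}$ is the sum of two orthogonal $n$-dimensional subspaces, both uniformly Euclidean. In 1982 W. B. Johnson and G. Schechtman [J-S1] found almost isometric copies of $\ell_p^n$, $1<p<2$, in $\ell_1^{Cn}$. In 2001 A. Naor and A. Zvavitch [N-Z] lowered the dimension to $(1+\varepsilon)n$, with polylogarithmic distortion, using a matrix of i.i.d. truncated $p$-stable variables. Bounded distortion was reached in [J-S2], and O. Friedland and O. Guédon [F-G] made it polynomial in $1/\varepsilon$.

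These non-Euclidean results concern a single subspace. The matrix of [N-Z] has a feature which invites a second one: its transpose is a matrix of the same kind. This suggests the following question, which we have not found in the literature. *If a subspace of $\ell_1^{2n}$ is a copy of $\ell_p^n$, for which $r$ can its orthogonal complement be a copy of $\ell_r^n$?* The symmetry of the matrix points to $r=p$. In fact the two exponents can be chosen independently below $2$, but neither can equal $2$ without the other.

All spaces are real, and orthogonality refers to the standard inner product. We write $d(\cdot,\cdot)$ for the Banach–Mazur distance and $T_2(\cdot)$ for the Rademacher type 2 constant.

**Theorem 1** *Let $1\le p,r<2$ and $\varepsilon>0$. There is $C=C(p,r,\varepsilon)$ such that, whenever $\varepsilon N\le n\le(1-\varepsilon)N$, some subspace $E$ of $\ell_1^N$ satisfies*
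$$d(E,\ell_p^n)\le C\quad\text{and}\quad d(E^\perp,\ell_r^{N-n})\le C .$$

**Theorem 2** *Let $1\le p<2$, $\varepsilon>0$ and $1\le n\le(1-\varepsilon)N$. Every $n$-dimensional subspace $E$ of $\ell_1^N$ satisfies*
$$d(E,\ell_p^n)\,T_2(E^\perp)\ge c_p\,\varepsilon^2(\log N)^{(2-p)/16},$$
*where $c_p>0$ depends only on $p$.*

Since $T_2(E^\perp)\le d(E^\perp,\ell_2^{N-n})$, these two theorems and Kashin's give the statement in the abstract.

For $p=r$ we take the graph of the Naor–Zvavitch matrix. This case is close to earlier work: graphs of random matrices give embeddings of $\ell_p^n$ in [F-G] and Euclidean splittings in [Sc]. For $p\ne r$ no matrix works in this direct way (see Section 4). Instead, we compute an embedding of $\ell_r$ in many steps, and keep all the intermediate results as coordinates. The orthogonal complement is then spanned by the equations of the single steps. These have bounded $\ell_1$ norm, and we can perturb them into an $\ell_p$ basis without destroying the embedding. Such a cascade of expanders is familiar from Spielman's codes [Sp], and each step is of the Tanner type used in [G-L-R].

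The closest precedent for Theorem 2 is due to V. Guruswami, P. Manohar and J. Mosheiff [G-M-M]. They showed that the kernel of a *random* sparse biregular matrix contains vectors which are $\ell_2$-close to sparse ones. We show that *every* embedding of $\ell_p^n$ is, after a change of density, close enough to a sparse matrix for its complement to contain many such vectors.

## 2 The main lemmas

We write $|x|_u$ for the $\ell_u$ norm and $u'$ for the conjugate exponent. Whatever the length of $x$, we put
$$\|x\|_u=N^{-1/u}|x|_u .$$
Replacing $N$ by a comparable integer gives equivalent norms. Constants $c,C>0$, including those implicit in $\approx$, may depend on the exponents and on fixed proportions such as $\delta$, but never on $N$. The letter $\omega$ denotes independent random signs.

If $x\in\mathbb R^a$ and $u\le v$, then $\|x\|_u\le(a/N)^{1/u-1/v}\|x\|_v$. If $0<\kappa\le1$ and $x'$ retains the $\lfloor\kappa N\rfloor$ largest coordinates of $x$, then $|x-x'|_\infty\le\|x\|_1/\kappa$. Hence
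$$\|x-x'\|_u\le\|x\|_1/\kappa\qquad(u\ge1).\tag{1}$$

For i.i.d. bounded symmetric random vectors $\xi^i$ and a bounded set $\mathcal K$, symmetrization and contraction [L-T, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{x\in\mathcal K}\Big|\sum_i\big(|\langle\xi^i,x\rangle|-\mathbb E|\langle\xi^i,x\rangle|\big)\Big|\le4\,\mathbb E\sup_{x\in\mathcal K}\Big|\Big\langle\sum_i\xi^i,x\Big\rangle\Big|.\tag{2}$$

**Lemma 1** *Let $1\le p<2$, $\delta>0$ and $\delta N\le a,b\le N$. There is an $a\times b$ matrix $T$ such that*
$$\|x\|_1+\|Tx\|_1\approx\|x\|_p\qquad(x\in\mathbb R^b),\tag{3}$$
*and such that $T^*$ has the same property on $\mathbb R^a$.*

**Proof:** For $p=1$ take $T=0$. Otherwise let $g$ be a standard symmetric $p$-stable variable. Let $X_{ij}$ be independent copies of $g$ conditioned on $|g|\le N^{1/p}$, and put $T_{ij}=N^{-1/p}X_{ij}$.

The estimate $P(|g|>t)\le Ct^{-p}$ gives $P(|g|\le N^{1/p})^{-b}\le C$. Therefore, as in [N-Z, Lemma 2], for $|x|_p=1$ the density of $\sum_jx_jX_{ij}$ is at most $C$ times that of $g$. Since $g$ is integrable and has a bounded density, $\mathbb E\|Tx\|_1\approx\|x\|_p$.

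Let $W$ be the sum of the rows of $T$. The entries of $T$ are symmetric, bounded by $1$, and of variance at most $C/N$. Thus $\mathbb Ee^{\pm W_j}\le(1+C/N)^a\le C$, and so $\mathbb E\|W\|_{2p'}\le C$. Let $\mathcal K$ consist of the vectors with $\|x\|_p\le1$ and at most $\kappa N$ nonzero coordinates. By (2) and Hölder's inequality,
$$\mathbb E\sup_{x\in\mathcal K}\big|\|Tx\|_1-\mathbb E\|Tx\|_1\big|\le4\kappa^{1/(2p')}\,\mathbb E\|W\|_{2p'}\le C\kappa^{1/(2p')}.$$

Use this with $\kappa=1$ and with a small fixed $\kappa$. With probability at least $9/10$, we have $\|Tx\|_1\le C\|x\|_p$ for all $x$, and $\|Tx\|_1\ge c\|x\|_p$ for all $x$ with at most $\kappa N$ nonzero coordinates. By (1), it follows that $\|Tx\|_1\ge c\|x\|_p-C\|x\|_1$ for all $x$. This gives (3). The same argument applies to $T^*$. ∎

**Lemma 2** *Let $1\le p<r<2$, $\delta>0$ and $\delta N\le a,b\le N$. There is an $a\times b$ matrix $T$ satisfying (3) and $\|T^*y\|_r\le C\|y\|_r$ for all $y$.*

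**Proof:** For $p=1$ take $T=0$. For $p>1$, start with an $a\times2b$ matrix $T$ given by Lemma 1, with $2N$ in place of $N$. Deleting columns preserves (3). We choose the columns to delete by Nikishin's exhaustion argument [N].

Fix $u\in\{p,2\}$, so that $\|T^*y\|_1\le C_0\|y\|_u$, and fix $\Lambda>0$. Take a maximal family of disjoint nonempty sets $I_l$ for which there are vectors $y_l$ with $|y_l|_u^u\le\#I_l$ and $|T^*y_l|>\Lambda$ on $I_l$. With $\mu=\sum_l\#I_l/N$ we have
$$\Lambda\mu\le\mathbb E\Big\|\sum_l\omega_lT^*y_l\Big\|_1\le C_0\Big(\sum_l\|y_l\|_u^u\Big)^{1/u}\le C_0\mu^{1/u}.$$
So $\mu\le\delta/2$ if $\Lambda$ is a large constant. By maximality, for every $y$, at most $|y|_u^u$ coordinates of $T^*y$ outside $\bigcup I_l$ exceed $\Lambda$ in modulus.

Delete $b$ columns, including the exceptional ones for both values of $u$. The remaining adjoint is of weak types $(p,p)$ and $(2,2)$ with constant $\Lambda$. By the Marcinkiewicz theorem it is bounded on $\ell_r$. ∎

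We next need expanders. Let $\mathcal G(h,b,\nu)$ be the random bipartite graph with $b$ groups of $\nu$ vertices on the left and $h$ such groups on the right. Each left group is joined to each right group by an independent uniform perfect matching. The left degree is $h$ and the right degree is $b$.

Given a vector $x$ on the left vertices, list its support in order of non-increasing modulus. An edge leaving the support is *late* if its right end has a neighbour earlier in the list, and *early* otherwise. Each right vertex meets at most one early edge. Write $x_e$ for the value of $x$ at the left end of $e$. This bookkeeping comes from [B-G-I-K-S].

**Lemma 3** *Suppose $0<\eta<1$ and $2^{\eta h}\ge300b/\eta$. With probability at least $8/9$, every set of $j\le\eta\nu/20$ left vertices has at least $(1-\eta)hj$ neighbours. In that case*
$$\sum_{e\text{ late}}\varphi(|x_e|)\le\eta h\sum_i\varphi(|x_i|)\tag{4}$$
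*for every $x$ with at most $\eta\nu/20$ nonzero coordinates and every non-decreasing $\varphi$ with $\varphi(0)=0$.*

**Proof:** Reveal the $hj$ edges of a fixed set one at a time. Each hits a previously seen vertex with conditional probability at most $2j/\nu$. Put $w=2ej/(\eta\nu)<1/2$ and $l=\lceil\eta hj\rceil$. The probability of at least $l$ repetitions is at most $\binom{hj}{l}(2j/\nu)^l\le w^{\eta hj}$.

There are at most $(eb\nu/j)^j\le(15b/(\eta w))^j$ sets. The product of these two bounds is at most $10^{-j}$, and we sum over $j$.

On the resulting event, the first $j$ vertices in the list for $x$ carry at most $\eta hj$ late edges, for every $j$. Summation by parts gives (4). ∎

The first inequality of the next lemma is a consequence of the restricted isometry property proved in [G-M-M]. We need it together with a lower bound for the transpose.

**Lemma 4** *Let $1<r<2$ and $\delta>0$. For all large $N$ there are an integer $k$ with $cN\le k\le\delta N$ and a $k\times N$ matrix $Q$, whose rows and columns have $\ell_1$ norm at most $C$, such that*
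$$\|v\|_r\le C(\|Qv\|_r+\|v\|_1)\quad\text{and}\quad|z|_1\le C|Q_0^*z|_1$$
*for all $v,z$. Here $Q_0$ consists of the first $\lfloor N/2\rfloor$ columns of $Q$.*

**Proof:** Fix a multiple $L$ of $4$ with $L\ge\max(2400,2/\delta)$. For a large constant $h$ put
$$b=Lh,\qquad\nu=\lceil N/b\rceil,\qquad k=h\nu,\qquad\eta=8^{-r}b^{1-r}.$$
Since $\eta h$ grows like $h^{2-r}$, Lemma 3 applies to $\mathcal G(h,b,\nu)$ with this $\eta$. The subgraph on the first $b/4$ left groups, with its sides interchanged, is distributed as $\mathcal G(b/4,h,\nu)$. Lemma 3 applies to it with $1/6$ in place of $\eta$. Fix a graph having both properties.

Give its edges independent weights, uniform in $[1,2]$. Let $Q$ consist of the first $N$ columns of the weighted $k\times b\nu$ adjacency matrix. Its rows and columns have $\ell_1$ norm at most $2b$, so it is bounded on $\ell_r$.

Let $v$ have at most $\eta\nu/20$ nonzero coordinates. Separating early and late edges, and using (4) and Hölder's inequality, we get
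$$|Qv|_r\ge\big((1-\eta)^{1/r}-2b^{1-1/r}\eta^{1/r}\big)h^{1/r}|v|_r\ge|v|_r/4 .$$
With (1) this proves the first inequality.

Let $R$ consist of the first $b\nu/4$ rows of $Q^*$. For large $N$ it is a submatrix of $Q_0^*$. Its norm on $\ell_1$ is at most $b/2$. Put $j=\lfloor\nu/120\rfloor$. If $z$ has at most $j$ nonzero coordinates, the same separation gives $|Rz|_1\ge(b/8)|z|_1$. Hence $|Rz|_1\ge b/16$ whenever $|z|_1=1$ and the $j$ largest coordinates of $z$ carry mass at least $9/10$.

Any other $z$ with $|z|_1=1$ has $j$ coordinates of modulus at least $1/(10k)$. These have at least $\frac56\cdot\frac b4\cdot\frac\nu{240}\ge2k$ neighbours. Thus $2k$ of the independent variables $|(Rz)_i|$ have densities bounded by $20k$. Integrating over a simplex, as in [N-Z, Lemma 1], we get
$$P(|Rz|_1<t)\le\frac{(20kt)^{2k}}{(2k)!}\le(10et)^{2k}.$$
This set of $z$ contains a $t/b$-net in $\ell_1$ of size at most $(3b/t)^k$. For a small constant $t$, the union bound yields weights for which $|Rz|_1\ge t$ on the net. Then $|Rz|_1\ge t/2$ on the whole set. ∎

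We now build one step of the cascade. Many steps will be composed, so each may lose only a factor close to $1$.

**Lemma 5** *Let $1<s<2$. There is an integer $\Gamma=\Gamma(s)$ such that, for all large integers $h$, there is a $\pm1$ matrix $\Phi$ with $D=h^\Gamma$ rows and $h^{\Gamma+2}$ columns satisfying*
$$|\Phi y|_u\le(1+1/h)D^{1/u}|y|_u\qquad(1\le u\le s).$$

**Proof:** Take a multiple $\Gamma\ge12$ of $6$ with $\Gamma(s'-2)\ge48$. Choose $\Phi$ at random, and let $\phi_i$ be the columns of $D^{-1/2}\Phi$. We use Hoeffding's inequality and the standard bound for the norm of a random sign matrix. With positive probability, $|\langle\phi_i,\phi_j\rangle|\le D^{-1/3}$ for $i\ne j$, and $\sum_i\langle\phi_i,f\rangle^2\le Ch^2$ whenever $|f|_2=1$.

Fix such an $f$. The Gram matrix of any $D^{1/6}$ columns has norm at most $1+D^{-1/6}$. So the $D^{1/6}$ largest numbers $\langle\phi_i,f\rangle^2$ have sum at most $1+D^{-1/6}$, and each of the others is at most $2D^{-1/6}$. Since all of them are at most $1$,
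$$\sum_i|\langle\phi_i,f\rangle|^{s'}\le1+D^{-1/6}+Ch^2(2D^{-1/6})^{(s'-2)/2}\le1+1/h .$$
By duality, $D^{-1/2}|\Phi y|_2\le(1+1/h)|y|_s$. Finally, $D^{-1/u}|\Phi y|_u\le D^{-1/2}|\Phi y|_2$ and $|y|_s\le|y|_u$. ∎

Put $\psi(u)=\min(1,|u|^s)$ and $[x]=(\sum_i\psi(x_i))^{1/s}$. Then $[x+y]\le[x]+[y]$ and $[x]\le|x|_s$.

**Lemma 6** *Let $h$ be large and let $a$ be a multiple of $b=h^{\Gamma+2}$. There is a matrix $K:\mathbb R^a\to\mathbb R^{a/h}$ with entries $0,\pm1$, having $b$ nonzero entries in each row and $h^{\Gamma+1}$ in each column, such that*

*(i) $|Kx|_u\le(1+1/h)h^{(\Gamma+1)/u}|x|_u$ for all $x$ and $1\le u\le s$;*

*(ii) $[Kx]\ge(1-4h^{-1/4})h^{(\Gamma+1)/s}[x]$ if $x$ has at most $a/(bh)$ nonzero coordinates.*

**Proof:** Take a graph from Lemma 3 with $\nu=a/b$ and $\eta=h^{-1/2}$. Let $x^w\in\mathbb R^b$ be the restriction of $x$ to the neighbours of the right vertex $w$, and put $Kx=(\Phi x^w)_w$. Each coordinate of $x$ occurs in $h$ restrictions, so Lemma 5 gives (i).

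For any $z\in\mathbb R^b$ we have $[\Phi z]\le3D^{1/s}[z]$. Indeed, the coordinates of modulus less than $1$ contribute at most $2D^{1/s}[z]$, by Lemma 5. If there are others, then $[z]\ge1$, and they contribute at most $D^{1/s}$.

In (ii) the support has size at most $\eta\nu/20$, once $h\ge400$. Split each $x^w$ into its early coordinate and its late coordinates. By (4),
$$[Kx]\ge\big((1-\eta)^{1/s}-3\eta^{1/s}\big)(hD)^{1/s}[x].$$
This implies (ii). ∎

We now define the cascade. Fix $1<r<\sigma<s<2$, with $\sigma$ and $s$ depending only on $r$. Let $h_0=h_0(r)$ be a large power of $2$, and put
$$h_k=2^kh_0,\quad b_k=h_k^{\Gamma+2},\quad m_k=h_1\cdots h_k,\quad\Delta_k=m_k^{\Gamma+1},\quad P_k=m_k^{\Gamma+2},$$
with $m_0=1$. The total compression $m_k$ outgrows every power of the parameters of a single step:
$$m_k\ge2^{k^2/2},\qquad b_k\le C^{k+1}.\tag{5}$$

Assume for now that $N\ge P_1$ is a power of $2$. Let $\bar k$ be the largest integer with $P_{\bar k+1}\le N$, and put $N_k=N/m_k$ for $0\le k\le\bar k$. For $1\le k\le\bar k$, Lemma 6 with $h=h_k$ gives $K_k:\mathbb R^{N_{k-1}}\to\mathbb R^{N_k}$. Let $\mathcal X=\bigoplus_{k=0}^{\bar k}\mathbb R^{N_k}$, and define $V_j:\mathbb R^{N_j}\to\mathcal X$ by
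$$V_jf=(0,\dots,0,\ f,\ K_{j+1}f,\ K_{j+2}K_{j+1}f,\dots).$$
We take $h_0$ so large that $\prod_{k\ge1}(1+1/h_k)\le2$ and $\prod_{k\ge1}(1-4h_k^{-1/4})\ge1/2$. In particular,
$$|(V_jf)_k|_u\le2(\Delta_k/\Delta_j)^{1/u}|f|_u\qquad(1\le u\le s).\tag{6}$$

Let $\mathcal D_k$ be the set of powers of $2$ in $[P_{k+1},P_{k+2})$. For $0\le k\le\bar k$ these sets are disjoint, and they cover all powers of $2$ in $[P_1,N]$. Define a random vector $\xi=(\xi_k)\in\mathcal X$ by
$$\xi_k=\sum_{t\in\mathcal D_k}t^{-1/r}\sum_{l=1}^{t/P_k}\omega_{t,l}\,e_{J_{t,l}} .$$
Here $J_{t,l}$ is uniform in $\{1,\dots,N_k\}$, and all choices are independent. Put $\rho(x)=\mathbb E|\langle\xi,x\rangle|$.

**Lemma 7** *For all $j$ and $f\in\mathbb R^{N_j}$ we have $\rho(V_jf)\le C\Delta_j^{-1/r}\|f\|_r$. For all $f\in\mathbb R^N$ we have $\|f\|_1+\rho(V_0f)\ge c\|f\|_r$.*

**Proof:** The variable $\langle\xi,x\rangle$ is a sum of independent symmetric terms $\zeta$, one for each pair $(t,l)$. Since $P_kN_k=N\Delta_k$, for an even function $\varphi$ we have
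$$\Lambda_\varphi(x):=\sum_\zeta\mathbb E\varphi(\zeta)=\sum_k\sum_{t\in\mathcal D_k}\frac t{N\Delta_k}\sum_i\varphi\big(t^{-1/r}x_k(i)\big).$$
Let $\chi(u)=\min(|u|,|u|^\sigma)$. Splitting each $\zeta$ according to whether $|\zeta|>1$ gives $\rho\le\Lambda_\chi+\Lambda_\chi^{1/2}$.

Split a vector $y\in\mathbb R^{N_j}$ in the same way. Apply (6) with $u=1$ to its large part and with $u=\sigma$ to its small part. Since $\chi(u+v)\le4\chi(u)+4\chi(v)$, we get
$$\sum_i\chi\big((V_jy)_k(i)\big)\le C\frac{\Delta_k}{\Delta_j}\sum_i\chi(y_i).$$
Also $\sum_tt\chi(t^{-1/r}u)\le C|u|^r$, where $t$ runs over powers of $2$, because $1<r<\sigma$. Hence
$$\Lambda_\chi(V_jf)\le C\Delta_j^{-1}\|f\|_r^r.\tag{7}$$
The upper estimate follows by homogeneity.

For the lower estimate let $\|f\|_r=1$, so that $|f_i|^r\le N$ for all $i$. If the coordinates with $|f_i|^r<P_1$ carry at least half of $|f|_r^r$, then $\|f\|_1\ge1/(2P_1)$ and we are done. Assume that they do not.

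For a small $\theta>0$ write $t^{-1/r}f=y_t+z_t$, where $y_t$ is the part on $\{i:|f_i|^r>\theta t\}$. With $t$ running over $\bigcup_k\mathcal D_k$,
$$\sum_t\frac tN[y_t]^s\ge\frac14,\qquad\sum_t\frac tN|z_t|_s^s\le C(r,s)\,\theta^{s/r-1}.$$
For the first inequality, use for each $i$ with $|f_i|^r\ge P_1$ the term with $|f_i|^r/2<t\le|f_i|^r$. The second follows by summing a geometric series for each $i$. Fix $\theta=\theta(r,s)$ so that the second sum is at most $32^{-s}$. This choice does not involve $h_0$, so we may require $h_0\ge1/\theta$.

Let $t\in\mathcal D_k$ and $1\le j\le k$. The support of $y_t$ has size at most $N/(\theta t)$. Hence that of $K_{j-1}\cdots K_1y_t$ has size at most
$$\frac{N\Delta_{j-1}}{\theta P_{j+1}}=\frac{N_{j-1}}{\theta b_jb_{j+1}}\le\frac{N_{j-1}}{b_jh_j}.$$
So Lemma 6(ii) applies at each step. Using (6) for $z_t$, we obtain
$$\Delta_k^{-1/s}\big[t^{-1/r}(V_0f)_k\big]\ge\tfrac12[y_t]-2|z_t|_s .$$
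Minkowski's inequality with weights $t/N$ now gives $\Lambda_\psi(V_0f)^{1/s}\ge\frac18-\frac1{16}$. Thus $\Lambda_\psi(V_0f)\ge1/256$.

For $0<\alpha<1$ we have $\psi(u)\le\alpha^{s-\sigma}\chi(u)+1_{\{|u|\ge\alpha\}}$. By (7), for a small constant $\alpha$ the terms of $\langle\xi,V_0f\rangle$ therefore satisfy $\sum_\zeta P(|\zeta|\ge\alpha)\ge1/512$. By symmetry and independence,
$$\rho(V_0f)\ge\mathbb E\max_\zeta|\zeta|\ge\alpha(1-e^{-1/512}).\qquad∎$$

**Lemma 8** *There are an integer $B=B(r)$ and a matrix $U=(U_k):\mathcal X\to\mathbb R^{BN}$ such that*
$$\|UV_jf\|_1\le C\Delta_j^{-1/r}\|f\|_r,\qquad\|f\|_1+\|UV_0f\|_1\ge c\|f\|_r .$$
*Moreover, the rows of $\Delta_k^{1/r}U_k$ have $\ell_1$ norm at most $m_k^{-1/r}b_{k+1}b_{k+2}$.*

**Proof:** Let the rows of $U$ be $\xi^i/B$, where $\xi^1,\dots,\xi^{BN}$ are independent copies of $\xi$. Then $\mathbb E\|Ux\|_1=\rho(x)$. The last assertion holds because
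$$\Delta_k^{1/r}|\xi_k|_1\le m_k^{-1/r}\sum_{t\in\mathcal D_k}(t/P_k)^{1-1/r}\le m_k^{-1/r}b_{k+1}b_{k+2}.$$

Consider the contribution of one $t\in\mathcal D_k$ to a coordinate of $\sum_i\xi_k^i$. It is $t^{-1/r}$ times a sum of independent symmetric variables bounded by $1$, of total variance $Bt/\Delta_k\ge1$. By Rosenthal's inequality its $L_{r'}$ norm is at most $Ct^{-1/r}(Bt/\Delta_k)^{1/2}$.

Let $\mathcal K=\{x:\|x_k\|_r\le\Delta_k^{1/r}\text{ for all }k\}$. By (2),
$$\mathbb E\sup_{x\in\mathcal K}\big|\|Ux\|_1-\rho(x)\big|\le\frac4B\sum_k\Delta_k^{1/r}\,\mathbb E\Big\|\sum_i\xi^i_k\Big\|_{r'}\le\frac C{\sqrt B}\sum_k\sum_{t\in\mathcal D_k}\Big(\frac t{\Delta_k}\Big)^{\frac12-\frac1r}.$$
This is at most $C/\sqrt B$, since $t/\Delta_k\ge m_k$ and $r<2$. By (6), $V_jf\in2\Delta_j^{-1/r}\|f\|_r\,\mathcal K$. So for a large constant $B$, both estimates of Lemma 7 pass to some realization of $U$. ∎

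The next lemma collects what we need from the cascade.

**Lemma 9** *Let $1\le p<r<2$. For every $N$ there are integers $d_1,d_2\in[N,CN]$, an invertible $d_1\times d_1$ matrix $M$ and a $d_1\times d_2$ matrix $S$ such that*

*(i) $|M^*z|_1\le C|z|_1$ and $|S^*z|_p=|z|_p$ for all $z$;*

*(ii) $\|M^{-1}Gf\|_1\approx\|f\|_r$ and $\|M^{-1}Sy\|_1\le C\|y\|_r$ for all $f,y$.*

*Here $G:\mathbb R^N\to\mathbb R^{d_1}$ is the inclusion as the first $N$ coordinates.*

**Proof:** After increasing $N$ by a bounded factor, we may assume that $N\ge P_1$ is a power of $2$. Let $\mathbb R^{d_1}=\mathcal X\oplus\mathbb R^{BN}$, and define $\gamma>0$ by $2\gamma=1/r-1/2$. For $w=(w_0,\dots,w_{\bar k},w_\bullet)$ put $x_k=\Delta_k^{1/r}w_k$ and
$$(Mw)_0=x_0,\qquad(Mw)_k=m_k^{-\gamma}\Delta_k^{-1/r}(x_k-K_kx_{k-1}),\qquad(Mw)_\bullet=w_\bullet-Ux .$$
This matrix is triangular and invertible. Its rows in block $k$ have $\ell_1$ norm at most $m_k^{-\gamma}(1+b_k)$. Those in the last block have $\ell_1$ norm at most $1+\sum_km_k^{-1/r}b_{k+1}b_{k+2}$. By (5), $M^*$ is bounded on $\ell_1$.

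If $Mw=g$, then
$$x=\sum_jV_j\big(m_j^\gamma\Delta_j^{1/r}g_j\big),\qquad w_\bullet=g_\bullet+Ux .$$
By (6), $\|w_k\|_1\le m_k^{-1/r'}\|w_k\|_r\le2m_k^{-1/r'}\sum_jm_j^\gamma\|g_j\|_r$. Summing over $k$ and using Lemma 8, we get
$$\|M^{-1}g\|_1\le\|g_\bullet\|_1+C\sum_jm_j^\gamma\|g_j\|_r.\tag{8}$$
For $g=Gf$ we have $w_0=f$ and $w_\bullet=UV_0f$. Thus (8) and Lemma 8 give $\|M^{-1}Gf\|_1\approx\|f\|_r$.

Let $S$ be block diagonal and equal to the identity on $\mathbb R^{BN}$. With $a_k=\lceil\sqrt{m_k}\rceil$, its block $S_k:\mathbb R^{a_kN_k}\to\mathbb R^{N_k}$ adds the coordinates in disjoint groups of $a_k$ and multiplies by $a_k^{-1/p}$. Then $d_2=BN+\sum_ka_kN_k\le CN$, and $S^*$ is an isometry for the $\ell_p$ norm. The norm of $S_k$ on $\ell_r$ is
$$a_k^{1-1/r-1/p}\le a_k^{1-2/r}\le m_k^{-2\gamma}.$$
Since $\sum_jm_j^{-\gamma}\le C$, (8) gives $\|M^{-1}Sy\|_1\le C\|y\|_r$. ∎

The last lemma, which is independent of the others, is used for Theorem 2.

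**Lemma 10** *Let $1\le p<2$, $\beta\ge1$, $n\le N$ and $N\ge N_0(p)$. Let $H$ be an $N\times n$ matrix such that, for all $x$,*
$$|Hx|_2\le|x|_2,\qquad\|Hx\|_1\le\|x\|_p,\qquad\|x\|_1\le\beta\|Hx\|_2 .$$
*Then the orthogonal projection $\Pi$ onto $\ker H^*$ satisfies*
$$\sum_{i=1}^N|\Pi e_i|_1^2\le C\beta^2N^2(\log N)^{-(2-p)/8}.$$

**Proof:** Put $t=(\log N)^{(2-p)/8}$ and $\lambda=t^{-2p/(2-p)}$. We approximate $\Pi$ in the Hilbert–Schmidt norm by a sparse matrix, in three steps.

Let $s_1\le\dots\le s_n$ be the singular values of $H$. Let $x$ be a standard Gaussian vector in the span of the first $j$ right singular vectors. The variances of its coordinates are at most $1$ and add up to $j$. Hence
$$\sqrt{2/\pi}\;j/N\le\mathbb E\|x\|_1\le\beta\,\mathbb E\|Hx\|_2\le\beta s_j\sqrt{j/N}.$$
So $s_j^2\ge j/(2\beta^2N)$, and
$$\|\Pi-e^{-tHH^*}\|_{HS}^2=\sum_je^{-2ts_j^2}\le\beta^2N/t.\tag{9}$$

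Next, let $H_0$ retain the entries of $H$ of modulus greater than $\lambda$. Let $\rho_i\le1$ be the Euclidean length of row $i$ of $H-H_0$. Take $x$ with independent symmetric coordinates in $\{0,\pm1\}$, each nonzero with probability $\lambda^2$. The variable $Y_i=((H-H_0)x)_i$ satisfies
$$\mathbb EY_i^2=\lambda^2\rho_i^2,\qquad\mathbb EY_i^4\le\lambda^4\rho_i^2+3\lambda^4\rho_i^4\le4\lambda^4\rho_i^2 .$$
It is independent of the centred variable $(H_0x)_i$. By Jensen's and Hölder's inequalities, $\mathbb E|(Hx)_i|\ge\mathbb E|Y_i|\ge\lambda\rho_i^2/2$. On the other hand, $\mathbb E\|Hx\|_1\le\mathbb E\|x\|_p\le\lambda^{2/p}$. Therefore
$$\|H-H_0\|_{HS}^2\le2N\lambda^{2/p-1}=2N/t^2 .$$

For symmetric matrices $A,A'$ and a Lipschitz function $\varphi$, we have $\|\varphi(A)-\varphi(A')\|_{HS}\le\operatorname{Lip}(\varphi)\|A-A'\|_{HS}$. This is seen by taking matrix entries between the two eigenbases. Apply it to $\varphi(u)=e^{-tu^2}$, to $A=\begin{pmatrix}0&H\\H^*&0\end{pmatrix}$, and to the analogous matrix built from $H_0$. Since $\operatorname{Lip}(\varphi)\le\sqrt t$,
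$$\|e^{-tHH^*}-e^{-tH_0H_0^*}\|_{HS}^2\le4N/t.\tag{10}$$

Finally, each row and column of $H_0$ has at most $\lambda^{-2}$ nonzero entries and $\ell_1$ norm at most $1/\lambda$. So $H_0$ has norm at most $1/\lambda$ on $\ell_2$. Put $m=\lceil6t/\lambda^2\rceil$ and $R=\sum_{j<m}(-tH_0H_0^*)^j/j!$. By Taylor's formula,
$$\|e^{-tH_0H_0^*}-R\|_{HS}\le\sqrt N\,\frac{(t/\lambda^2)^m}{m!}\le\sqrt N\,2^{-m}\le\sqrt{N/t}.\tag{11}$$

Each column of $R$ has at most $m\lambda^{-4m}$ nonzero entries. The logarithm of this number is at most
$$C_pt^{(2+3p)/(2-p)}\log t\le C_p(\log N)^{(2+3p)/8}\log\log N .$$
As $2+3p<8$, for large $N$ there are at most $\sqrt N\le N/t$ such entries. Apply the Cauchy–Schwarz inequality on and off the support of $Re_i$. This gives
$$|\Pi e_i|_1\le\sqrt{N/t}+\sqrt N\,|(\Pi-R)e_i|_2 .$$
By (9)–(11), $\|\Pi-R\|_{HS}\le4\beta\sqrt{N/t}$. Squaring and summing over $i$ completes the proof. ∎

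## 3 Proof of the theorems

**Proof of Theorem 1:** By symmetry we may assume that $p\le r$. By adjusting $C$ we may assume that $N$ is large. Put $a=N-n$. For any matrix $Z:\mathbb R^a\to\mathbb R^n$, the subspaces
$$E=\{(-Z^*y,y):y\in\mathbb R^n\},\qquad F=\{(v,Zv):v\in\mathbb R^a\}$$
are orthogonal complements in $\mathbb R^N$. If $p=r$, take for $Z$ the matrix of Lemma 1.

Now let $p<r$. Apply Lemma 4 with $a$ in place of $N$, to get a $k\times a$ matrix $Q$. Apply Lemma 9 with $k$ in place of $N$, to get $M,S,G$. The constants in Lemma 9 do not depend on the $\delta$ of Lemma 4, so we can fix $\delta$ such that $d_1,d_2\le\varepsilon N/4$. Since $a$ and $k$ are comparable to $N$, all the estimates hold with our usual normalization.

Write $v\in\mathbb R^a$ as $(v_1,v_2,v_3)$, with blocks of lengths $\lfloor a/2\rfloor$, $d_2$ and $a'\ge a/4$. Lemma 2 gives a matrix
$$T=(T_1,T_2):\mathbb R^{d_2}\oplus\mathbb R^{n-d_1}\to\mathbb R^{a'}.$$
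For a small $\tau>0$ define $Z:\mathbb R^a\to\mathbb R^{d_1}\oplus\mathbb R^{n-d_1}$ by
$$Zv=\Big(M^{-1}\big(GQv+\tau S(v_2+T_1^*v_3)\big),\ T_2^*v_3\Big).$$

We first treat $F$. Both $Q$ and $T^*$ are bounded on $\ell_r$, so Lemma 9(ii) gives $\|(v,Zv)\|_1\le C\|v\|_r$. By Lemma 9(ii) and Lemma 4,
$$\|(v,Zv)\|_1\ge\|v\|_1+c\|Qv\|_r-C\tau\|v\|_r\ge(c'-C\tau)\|v\|_r ,$$
with constants independent of $\tau$. Fix $\tau$ so that $C\tau\le c'/2$. Then $d(F,\ell_r^a)\le C$.

To treat $E$ we change variables. Every $y\in\mathbb R^n$ has a unique representation $y=(M^*z,w)$. Put $u=(\tau S^*z,w)$. By Lemma 9(i), $\|u\|_p\approx\|(z,w)\|_p$. Moreover,
$$Z^*y=Q^*G^*z+(0,\ \tau S^*z,\ Tu).\tag{12}$$
Let $\Theta=\|(-Z^*y,y)\|_1$. It remains to show that $\Theta\approx\|u\|_p$.

Since $Q^*$ and $M^*$ are bounded on $\ell_1$, (3) gives
$$\Theta\le C\|z\|_1+\|u\|_1+\|Tu\|_1\le C\|u\|_p .$$

Conversely, the first block of (12) is $Q_0^*G^*z$. By Lemma 4,
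$$\|Q^*G^*z\|_1\le C\|G^*z\|_1\le C\|Q_0^*G^*z\|_1\le C\Theta .$$
Subtracting this term in (12) gives $\|\tau S^*z\|_1+\|Tu\|_1\le C\Theta$. Also $\|w\|_1\le\Theta$. Hence, by (3),
$$\|u\|_p\le C(\|u\|_1+\|Tu\|_1)\le C\Theta .$$
Thus $(z,w)\mapsto(-Z^*y,y)$ maps $\ell_p^n$ onto $E$ with bounded distortion. ∎

**Proof of Theorem 2:** The left-hand side is at least $1$, so we may assume that $N\ge N_0(p)$. Let $\beta=d(E,\ell_p^n)$. Choose an $N\times n$ matrix $A$ with range $E$ such that
$$\beta^{-1}\|x\|_p\le\|Ax\|_1\le\|x\|_p .$$
In particular $|Ax|_1\le\sqrt N|x|_2$, so $A^*:\ell_\infty^N\to\ell_2^n$ has norm at most $\sqrt N$. The little Grothendieck theorem [P, Section 5] gives a probability vector $\mu$ with
$$|A^*y|_2^2\le\frac\pi2N\sum_i\mu_iy_i^2\qquad(y\in\mathbb R^N).$$

Put $w_i=(1+2N\mu_i)^{1/2}$, $W=\operatorname{diag}(w_i)$ and $H=W^{-1}A$. Then $H$ is a contraction on $\ell_2$. Since $w_i\ge1$, we have $\|Hx\|_1\le\|x\|_p$. Since $\sum_iw_i^2=3N$,
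$$\|x\|_1\le\|x\|_p\le\beta\|WHx\|_1\le\sqrt3\,\beta\|Hx\|_2 .$$
Thus Lemma 10 applies, with $\sqrt3\beta$ in place of $\beta$.

The vectors $v_i=W^{-1}\Pi e_i$ lie in $\ker A^*=E^\perp$, and $|v_i|_1\le|\Pi e_i|_1$. Therefore
$$\Big(\sum_i|v_i|_1^2\Big)^{1/2}\le C\beta N(\log N)^{-(2-p)/16}.$$
On the other hand, $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}=N-n\ge\varepsilon N$. Keeping only the term $v_i$ in coordinate $i$, and then using the Cauchy–Schwarz inequality, we get
$$\mathbb E\Big|\sum_i\omega_iv_i\Big|_1\ge\sum_i\frac{\Pi_{ii}}{w_i}\ge\frac{(\sum_i\Pi_{ii})^2}{\sum_i\Pi_{ii}w_i}\ge\frac{\varepsilon^2N}{\sqrt3}.$$
The ratio of the last two estimates gives the required lower bound for $T_2(E^\perp)$. ∎

## 4 Remarks

Some change of variables is unavoidable in the proof of Theorem 1. Suppose that $\|v\|_1+\|Zv\|_1\approx\|v\|_r$ and $\|y\|_1+\|Z^*y\|_1\approx\|y\|_p$ for all $v$ and $y$. Testing on coordinate vectors shows that $N+\sum_{i,j}|Z_{ij}|$ is of order $N^{2-1/r}$, and also of order $N^{2-1/p}$. So a graph and its complement can both carry their obvious bases only when $p=r$.

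We do not know the true rate of growth in Theorem 2, and the exponent $(2-p)/16$ was not optimized. The logarithmic factor cannot be replaced by a power of $N$. Indeed, for $N=2n$ the subspaces of Theorem 1 satisfy
$$d(E,\ell_p^n)\,d(E^\perp,\ell_2^n)\le C(p,r,\tfrac12)^2\,n^{1/r-1/2},$$
and $r$ may be taken arbitrarily close to $2$. Taking $\log n$ of order $1/(2-r)$ and comparing with Theorem 2 also shows that $C(p,r,\frac12)\ge c_p(2-r)^{-(2-p)/32}$.

Finally, the operator of [N-Z] is $N^{1/p-1}T$, where $T$ is the random matrix in the proof of Lemma 1 and $a=N$. That proof bounds its norm from $\ell_p^b$ to $\ell_1^N$ by a constant depending only on $p$, with probability at least $9/10$. The logarithm in [N-Z] enters only through this norm, so it can be removed without changing their operator.
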